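# Prediction and Dimension Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Lutz showed that the predictability $\alpha$ and the dimension $h$ of a sequence over a $k$-letter alphabet are confined to a region whose upper boundary is the maximum entropy curve $h=\mathcal H_k(\alpha)$. We ask how far a computation can move a sequence within this region. Fix a point $(\alpha,h)$ of the region with $1/k<\alpha<1$, put $r=1-\mathcal H_k(\alpha)$, and consider the sequences of computable predictability at most $\alpha$ and computable dimension at least $h$. We prove the following.

(i) A single truth-table reduction turns every such sequence into one of dimension at least $h/(h+12r)$.

(ii) For every $\epsilon>0$, some such sequence computes no sequence of dimension above $h/(h+r)+\epsilon$.

(iii) At each computable point of the upper boundary there is a sequence that computes nothing less predictable than itself.

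In particular, a binary sequence of predictability $\frac12+\epsilon$, whose own dimension may be as low as $1-2\epsilon$, always computes a sequence of dimension $1-O(\epsilon^2)$, and this order is optimal. Statement (iii) strengthens Miller's theorem that dimension cannot always be increased by Turing reductions.

## 1 Introduction

Whether a defective source of randomness can be improved by computation depends on the defect. Von Neumann [20] removed the bias from a coin, while Santha and Vazirani [19] showed that slightly predictable bits need not yield even one nearly fair bit. The effective dimensions of Lutz [14,15] turn this into a question about individual sequences: does a sequence of dimension $h\in(0,1)$ compute one of higher dimension? Nies and Reimann [18] gave a negative answer for weak truth-table reductions, and Miller [17] gave one for Turing reductions. The known positive results need more information. Zimand [21] uses two independent sequences. Doty [6] and Bienvenu, Doty, and Stephan [1] approach the ratio of dimension to strong dimension, which is a gain only if the strong dimension is below 1. (Strong dimension itself, if positive, can always be raised nearly to 1 [8].)

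A second measure of the defect is the frequency with which the next symbol can be guessed. Fortnow and Lutz [9] compared this *predictability* with dimension. Let

$$\mathcal H_k(\alpha)=\alpha\log_k\frac1\alpha+(1-\alpha)\log_k\frac{k-1}{1-\alpha},$$

and let $\overline{\mathcal I_k}$ be the piecewise linear function with vertices $(1/j,\log_k j)$, $1\le j\le k$. Their theorem places the pair (predictability, dimension) in

$$R_k=\{(\alpha,h)\mid 1/k\le\alpha\le1,\ \ \overline{\mathcal I_k}(\alpha)\le h\le\mathcal H_k(\alpha)\}.$$

Hitchcock [11] identified dimension with logarithmic loss, and Kalnishkan, Vovk, and Vyugin [12] extended the comparison to other loss functions.

A sequence lying well below the upper boundary of $R_k$ is harder to predict than its dimension requires. In this paper we ask whether that surplus can be converted into dimension. We also ask whether a sequence on the upper boundary, which is as predictable as its dimension allows, can be made less predictable. We work throughout with computable predictors and computable gales, and write pred and dim for the resulting quantities.

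The dimension that can be extracted with certainty at a point $(\alpha,h)\in R_k$ is

$$E_k(\alpha,h)=\inf_{\substack{\operatorname{pred}(A)\le\alpha\\ \dim(A)\ge h}}\ \ \sup_{B\le_{\mathrm T}A}\dim(B).$$

Trivially $E_k(\alpha,h)\ge h$. Our main theorem shows that, for every $k$ and $1/k<\alpha<1$,

$$\frac{h}{h+12(1-\mathcal H_k(\alpha))}\ \le\ E_k(\alpha,h)\ \le\ \frac{h}{h+1-\mathcal H_k(\alpha)}.$$

This determines the ratio $E_k/(1-E_k)$ within an absolute constant factor. The choice $h=\overline{\mathcal I_k}(\alpha)$ makes the hypothesis on dimension redundant, so the two boundaries of $R_k$ together measure what unpredictability alone is worth.

For example, binary predictability $0.51$ guarantees only dimension $0.98$. Our estimates put the extractable dimension between $0.998$ and $0.9998$. Over large alphabets the gain can be almost total. At $\alpha=(\ln k)^{-2}$ the guaranteed dimension tends to 0 as $k\to\infty$, while the extractable dimension tends to 1.

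The second question has a negative answer. For each computable $\alpha\in(1/k,1)$ there is a sequence of dimension $\mathcal H_k(\alpha)$ such that everything it computes, over the same alphabet, has predictability at least $\alpha$. This implies Miller's theorem, apart from his assertion that the sequence can be taken $\Delta^0_2$. It says more, since a bound of $\mathcal H_k(\alpha)$ on dimension forces only the smaller predictability $\overline{\mathcal I_k}^{-1}(\mathcal H_k(\alpha))$.

The closest precedents for our reduction are condensers for probabilistic sources. Chattopadhyay, Gurumukhani, Ringach, and Servedio [3,4] hash an early part of a source with a short, imperfect seed taken from a later part, and we borrow this idea. Their sources have independent good blocks in fixed positions, whereas our hypothesis bounds only an average success rate. Doron, Moshkovitz, Oh, and Zuckerman [5] condense unpredictable sources by walks on lossless expanders, with a guarantee at most steps of the walk. Dimension requires a guarantee at every sufficiently large length. Our seeds come from covering codes, which also underlie the work of Greenberg, Miller, Shen, and Westrick [10] on dimension and Hamming distance. Our negative results adapt Miller's forcing [17] and the arguments with large and small sets surveyed in [13].

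## 2 Preliminaries

Throughout, $\Sigma$ and $\Gamma$ are alphabets of sizes $k\ge2$ and $l\ge2$, and $\Delta(\Sigma)$ is the set of probability measures on $\Sigma$. The empty string is $\lambda$, the prefix relation is $\sqsubseteq$, and $S{\restriction}n$ is the prefix of $S$ of length $n$. Shannon entropy with natural logarithms is written $H$.

A *predictor* is a map $\pi:\Sigma^*\to\Delta(\Sigma)$. It is *deterministic* if its values are point masses. Put

$$\pi^+(w)=\frac1{|w|}\sum_{i<|w|}\pi(w{\restriction}i)(w[i]),\qquad \operatorname{pred}(S)=\sup_{\pi\text{ computable}}\ \limsup_{n\to\infty}\pi^+(S{\restriction}n).$$

An *$s$-supergale* is a map $d:\Sigma^*\to[0,\infty)$ with $\sum_a d(wa)\le k^sd(w)$ for all $w$. It is an *$s$-gale* if equality always holds, and a *martingale* is a 1-gale. The *computable dimension* $\dim(S)$ is the infimum of the $s$ for which a computable $s$-gale is unbounded on the prefixes of $S$. Equivalently, it is the infimum of the $s$ for which a computable martingale $M$ has $M(S{\restriction}n)\ge k^{(1-s)n}$ infinitely often. Here $M$ may be taken positive, rational-valued, and exactly computable, with $M(\lambda)=1$ [14]. Lower semicomputable supergales give the *constructive dimension* $\operatorname{cdim}(S)\le\dim(S)$ [15].

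We use the main theorem of [9] at the computable level, where, as noted there, it also holds.

**Theorem 2.1** ([9]) *Every $S\in\Sigma^\infty$ satisfies $(\operatorname{pred}(S),\dim(S))\in R_k$.*

The next two lemmas are standard. Part (2) of the first is prediction with expert advice [2].

**Lemma 2.2** *Let $S\in\Sigma^\infty$.*

*(1) Let $X_n\subseteq\Sigma^n$ be uniformly computable with $|X_n|\le k^{tn}$. If $S{\restriction}n\in X_n$ infinitely often, then $\dim(S)\le t$.*

*(2) Let $\epsilon\in(0,1)$ be rational, and let $\Pi_n$ be a computable sequence of lists of at most $2^{\epsilon^2n}$ computable predictors. If for infinitely many $n$ some $\pi\in\Pi_n$ has $\pi^+(S{\restriction}n)\ge\beta$, then $\operatorname{pred}(S)\ge\beta-3\epsilon$.*

**Proof.** (1) For rational $t'>t$ use the martingale $M(w)=\sum_nk^{(1-t')n}\Pr[Z{\restriction}n\in X_n\mid w\sqsubseteq Z]$, where $Z$ is uniform in $\Sigma^\infty$.

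(2) Put $F_\pi(w)=\prod_{i<|w|}(1+\epsilon\,\pi(w{\restriction}i)(w[i]))$ and $F=\sum_n\sum_{\pi\in\Pi_n}4^{-\epsilon^2n}F_\pi$. Let $\pi_*(w)$ be the average of the $\pi(w)$, weighted by the terms of $F(w)$. Then $\pi_*$ is computable and $F=F(\lambda)F_{\pi_*}$. Since $x-x^2\le\ln(1+x)\le x$ for $x\ge0$, infinitely many $n$ satisfy

$$\ln F(\lambda)+\epsilon n\,\pi_*^+(S{\restriction}n)\ \ge\ \ln F(S{\restriction}n)\ \ge\ -2\epsilon^2n+\epsilon n(\beta-\epsilon).\qquad\square$$

We use Ville's inequality repeatedly: a nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$.

**Lemma 2.3** *Let $x\in\Sigma^N$ be random, write $\nu(v)=\Pr[v\sqsubseteq x]$, and let $D$ be an $s$-supergale. With probability at least $1-1/K$,*

$$D(x{\restriction}n)\le K\,D(\lambda)\,k^{sn}\nu(x{\restriction}n)\quad\text{for all }n\le N.$$

**Proof.** The ratio $D(x{\restriction}n)/(k^{sn}\nu(x{\restriction}n))$ is a nonnegative supermartingale. □

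## 3 Gamblers

This section reduces limitations on Turing reductions to a statement about finite functions. In sections 3 and 4 we fix a computable point $(\alpha,h)\in R_k$ with $1/k<\alpha<1$ and a rational $\eta\in(0,\frac12]$. We write

$$s=\mathcal H_k(\alpha),\qquad r=1-s,$$

so that $0<h\le s<1$.

**Definition** A map $c:\Sigma^*\to[0,\infty)$ is *cautious* if there is a predictor $\pi$ such that

$$c(wa)\le\big(1+\eta(\pi(w)(a)-\alpha)\big)\,c(w)\tag{3.1}$$

for all $w$ and $a$. A *gambler* is a sum $d=g+c$ of an $h$-supergale $g$ and a cautious map $c$. A string $x$ *evades* $d$ if $d(w)<1$ for every $w\sqsubseteq x$.

The first summand profits from dimension below $h$, and the second from predictability above $\alpha$. Gamblers need not be computable.

Call a property of gamblers *effectively open* if it is a c.e. disjunction of finite conjunctions of inequalities $d(w)<q'$ with $q'$ rational.

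**Observation 3.1**

*(1) Gamblers are closed under sums, nonnegative multiples, and the shifts $d_u(w)=d(uw)$.*

*(2) There is a rational $\kappa\in(0,1)$ such that $\frac1k\sum_ad(wa)\le\kappa\,d(w)$ for every gambler $d$ and every $w$.*

*(3) There is $\gamma>0$ such that, for every gambler $d=g+c$, the function $\widehat d=2g+(2c)^\gamma$ is an $s$-supergale. Moreover $\widehat d\le2d+(2d)^\gamma$, and $\widehat d(w)<1$ implies $d(w)<1$.*

*(4) Given a computable $q>0$ and an effectively open property, it is semidecidable whether every gambler with $d(\lambda)\le q$ has the property.*

**Proof.** For (1), a sum of cautious maps is witnessed by the capital-weighted average of their predictors. For (2), the two summands shrink on average by the factors $k^{h-1}$ and $1-\eta(\alpha-1/k)$.

For (3), let $\xi=\ln\frac{\alpha(k-1)}{1-\alpha}>0$ and $\gamma=\xi/\eta$. By convexity, every $p\in\Delta(\Sigma)$ satisfies

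$$\sum_a\big(1+\eta(p(a)-\alpha)\big)^\gamma\le e^{-\xi\alpha}\sum_ae^{\xi p(a)}\le e^{-\xi\alpha}(e^\xi+k-1)=k^s.$$

So $(2c)^\gamma$ is an $s$-supergale, and so is $g$ because $h\le s$. The other assertions of (3) are immediate.

For (4), the triples $(g,c,\pi)$ with $g(\lambda)+c(\lambda)\le q$ satisfy $g(w),c(w)\le qk^{|w|}$. They form an effectively closed subset of an effectively compact product of intervals. Containment of such a set in an effectively open set is semidecidable. □

**Definition** A *target system* over $\Gamma$ is a computable sequence of families $\mathcal T_m$ of subsets of $\Gamma^m$. It is *reachable* if the following holds for every $\epsilon>0$ and all sufficiently large $m$. Given

- any $N$ and any $f:\Sigma^N\to\Gamma^m$,
- any $U\subseteq\Sigma^N$ with $|U|\ge k^N/2$, and
- for each $T\in\mathcal T_m$, a gambler $d^T$ with $d^T(\lambda)\le2^{-\epsilon m}$,

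there are $T\in\mathcal T_m$ and $x\in U$ such that $f(x)\in T$ and $x$ evades $d^T$.

**Theorem 3.2** *Given countably many reachable target systems, there is $A\in\Sigma^\infty$ with the following properties.*

*(1) Every lower semicomputable gambler is bounded on the prefixes of $A$.*

*(2) Let $(\mathcal T_m)$ be one of the systems, over $\Gamma$. Let $B\in\Gamma^\infty$ with $B\le_{\mathrm T}A$, and let $\epsilon>0$ be rational. There is a computable sequence of lists $\mathcal L_m\subseteq\mathcal T_m$ with $|\mathcal L_m|\le k^{\epsilon m}$ such that $B{\restriction}m\in\bigcup\mathcal L_m$ infinitely often.*

**Proof.** Say that $d$ *guards* $S\subseteq\Sigma^*$ at $\sigma$ if no $u$ with $\sigma u\in S$ evades $d$. Say that $S$ is *$q$-small* at $\sigma$ if it is guarded there by a gambler with $d(\lambda)\le q$. A sum of guards guards the union of the sets. Also,

$$\text{if $d$ guards $S$ at $\sigma$ and $u$ evades $d$, then $\sigma u\notin S$ and $d_u$ guards $S$ at $\sigma u$.}\tag{3.2}$$

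A *condition* is a pair $(\sigma,S)$ in which $S$ is c.e., closed under extension of strings, and $q$-small at $\sigma$ for some $q<1$. A condition $(\sigma',S')$ *extends* it if $\sigma\sqsubseteq\sigma'$ and $S\subseteq S'$. By repeatedly appending a symbol that minimizes a guard, and using Observation 3.1(2), we obtain the following.

$$\text{For every $n\ge|\sigma|$ there is $\tau\sqsupseteq\sigma$ of length $n$ at which $S$ is $q\kappa^{n-|\sigma|}$-small.}\tag{3.3}$$

We build a chain of conditions starting from $(\lambda,\emptyset)$, using (3.3) to make the strings grow. Their union is $A$. No prefix of $A$ lies in any set $S$ of the chain, since otherwise a later condition $(\sigma',S')$ would have $\sigma'\in S'$. Along the chain we dovetail the following countably many tasks. In each, $(\sigma,S)$ denotes the current condition.

For a lower semicomputable gambler $d'$, add to $S$ all extensions of the strings $w\sqsupseteq\sigma$ with $d'(w)>K$. These are guarded at $\sigma$ by $d'_\sigma/K$, so for a large integer $K$ the result is a condition. This ensures (1).

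For (2), fix a Turing functional $\Psi$, a system $(\mathcal T_m)$, and $\epsilon$. For $y\in\Gamma^*$ let $C_y$ be the c.e. set of finite oracles with which $\Psi$ produces the prefix $y$. If $(\tau,S\cup\bigcup_{y\in\Gamma^m}C_y)$ is a condition for some $\tau\sqsupseteq\sigma$ and some $m$, pass to it. Then $\Psi^A$ is not total.

Suppose there are no such $\tau$ and $m$, and put $q_m=1/(2l^m)$. For every $\tau\sqsupseteq\sigma$ and $m$ there is then $y\in\Gamma^m$ such that $S\cup C_y$ is not $q_m$-small at $\tau$. By Observation 3.1(4) we can compute one; call it $y_m(\tau)$.

Choose a rational $\epsilon'>0$ with $\kappa^\epsilon<2^{-\epsilon'}$, and compute $N=N(m)$ with $2^{l^m}\kappa^N\le q_m/2$. We claim that for all large $m$ and all $\tau\sqsupseteq\sigma$, some $T\in\mathcal T_m$ has this property:

$(*)$ For every gambler $d$ with $d(\lambda)\le2^{-\epsilon'm}$, some $x\in\Sigma^N$ evades $d$ and satisfies $d(x)<q_m$ and $y_m(\tau x)\in T$.

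Otherwise choose a counterexample $d^T$ for each $T$. The average of $d^T$ on $\Sigma^N$ is at most $\kappa^N$. By Markov's inequality, the set $U$ of those $x$ with $d^T(x)<q_m$ for all $T$ contains at least half of $\Sigma^N$. Reachability, applied to $f(x)=y_m(\tau x)$, gives a contradiction.

By Observation 3.1(4), a target $T_{\tau,m}$ satisfying $(*)$ can be computed for all $m$ beyond a fixed threshold. For those $m$ let $\mathcal L_m$ list the $T_{\tau,m}$ with $\tau\sqsupseteq\sigma$ and $|\tau|=\lfloor\epsilon m\rfloor$. For smaller $m$ let it be empty. For each $m_0$ we add the task of putting $\Psi^A{\restriction}m$ into $\bigcup\mathcal L_m$ for some $m\ge m_0$.

This task can be met from any later condition $(\sigma',S')$. For large $m$, (3.3) gives $\tau\sqsupseteq\sigma'$ of length $\lfloor\epsilon m\rfloor$ and a guard $d$ of $S'$ at $\tau$ with $d(\lambda)\le2^{-\epsilon'm}$. Take $x$ from $(*)$ and let $y=y_m(\tau x)\in T_{\tau,m}$. Since $d_x(\lambda)<q_m$, the gambler $d_x$ does not guard $S\cup C_y$ at $\tau x$. So some $u$ with $\tau xu\in S\cup C_y$ evades $d_x$, and then $xu$ evades $d$. By (3.2), $(\tau xu,S')$ is a condition and $\tau xu\notin S'$. As $S\subseteq S'$, we have $\tau xu\in C_y$, which meets the task. □

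## 4 Targets

We now show that two kinds of target are reachable. In both proofs a target $T$ and a string $x$ are drawn together in such a way that $x$ by itself is uniform. We then show that knowing $T$ is of little use for betting on $x$.

Given $f:\Sigma^N\to\Gamma^m$ and a uniform $x\in\Sigma^N$, write

$$P(u)=\Pr[u\sqsubseteq f(x)],\qquad P(u\mid v)=\Pr[u\sqsubseteq f(x)\mid v\sqsubseteq x].$$

All asymptotic notation refers to $m\to\infty$ and is uniform in $N$, $f$, $U$, and the gamblers.

The decomposition in the next lemma is Erokhin's [7]. We need an entropy inequality for it.

**Lemma 4.1** *Let $\beta\in(1/l,1)$ satisfy $\mathcal H_l(\beta)=s$, and put $C=(l-1)/(1-\beta)$. Every $q\in\Delta(\Gamma)$ is the mean of a finitely supported random $\rho\in\Delta(\Gamma)$ that always satisfies*

$$\max\rho\ge\beta,\qquad\rho\le Cq,\qquad H(\rho)\ge sH(q).$$

**Proof.** If $\max q\ge\beta$, take $\rho=q$. Otherwise, by continuity, there is $\theta\in(0,\max q)$ such that the numbers $u_a=\min\{q(a),\theta\}$ have sum $1-\beta+\theta$. Choose $b$ with probability $(q(b)-u_b)/(\beta-\theta)$. Let $\rho(b)=\beta$ and $\rho(a)=u_a$ for $a\ne b$. The chosen $b$ has $u_b=\theta$, so $\rho$ is a probability measure with mean $q$.

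Put $j=\sum_au_a/\theta\in(1,l]$. Then $\theta=(1-\beta)/(j-1)\ge1/C$, which gives $\rho\le Cq$. Also $\beta>\theta$ gives $\beta>1/j$. Summing over the support of $q$, put

$$G=\sum_au_a\ln(\theta/u_a)=\sum_aq(a)\ln(\theta/u_a)\ge0.$$

Define $\mathcal H_j$ for real $j$ by the same formula as for integers. Direct calculation and Gibbs' inequality give

$$H(\rho)=\mathcal H_j(\beta)\ln j+G,\qquad H(q)\le\sum_aq(a)\ln\frac{j\theta}{u_a}=\ln j+G.$$

It therefore suffices to show that $\mathcal H_t(\beta)$ is nonincreasing for $t\in[j,l]$. Its derivative in $t$ has the sign of $\frac{1-\beta}{1-1/t}-\mathcal H_t(\beta)$. This is at most 0, because $\mathcal H_t$ is concave with $\mathcal H_t(1/t)=1$ and $\mathcal H_t(1)=0$. □

**Lemma 4.2** *With $\beta$ as in Lemma 4.1, let $\beta'<\beta$ be rational. The sets $\{y\in\Gamma^m\mid\pi^+(y)\ge\beta'\}$, for deterministic predictors $\pi$, form a reachable target system.*

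**Proof.** Let $f$, $U$, and the $d^T$ be given. For each $u$ with $|u|<m$ and $P(u)>0$, let $q_u(a)=P(ua)/P(u)$. Draw $\rho_u$ from $q_u$ as in Lemma 4.1, independently for different $u$, and let $\omega=(\rho_u)_u$. Let $T(\omega)$ be the target of a predictor that guesses a most probable symbol of $\rho_u$ after $u$. For $P(u)>0$ put

$$P_\omega(u)=\prod_{j<|u|}\rho_{u\restriction j}(u[j]),\qquad\ell(u)=P_\omega(u)/P(u).$$

Draw $y\in\Gamma^m$ from $P_\omega$, and then draw $x$ uniformly from $f^{-1}(y)$. Since $\mathrm EP_\omega=P$, the string $x$ is uniform. Its conditional law $\nu$ given $\omega$ satisfies

$$k^{|v|}\nu(v)=\sum_{y'}\ell(y')P(y'\mid v),\tag{4.1}$$

where $y'$ ranges over the image of $f$.

Expose $\rho_\lambda,y[0],\rho_{y\restriction1},y[1],\dots$ in order. Each guess is correct with conditional probability at least $\beta$, so $y\in T(\omega)$ with probability $1-o(1)$. Next consider

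$$X_j=\ln P_\omega(y{\restriction}j)-s\ln P(y{\restriction}j).$$

Its increment after $u$ has conditional mean $sH(q_u)-\mathrm EH(\rho_u)\le0$, and its conditional second moment is bounded in terms of $l$. By Kolmogorov's maximal inequality for martingales,

$$\max_jX_j\le m^{2/3}\tag{4.2}$$

with probability $1-o(1)$.

We now use a spine decomposition, as in [16]. Let $\mathcal S$ consist of $x$ and the measures $\rho_{y\restriction j}$, $j<m$. The probability of drawing $y$ depends only on these measures, so given $\mathcal S$ all other $\rho_u$ keep their original independent laws. Hence, if the longest common prefix of $y'$ and $y$ has length $j$, then $\mathrm E[\ell(y')\mid\mathcal S]\le C\ell(y{\restriction}j)$. Also

$$P(u\mid v)\le\min\{1,k^{|v|}P(u)\}\le(k^{|v|}P(u))^{1-s}.$$

Substituting both estimates into (4.1) gives

$$\mathrm E[k^{sn}\nu(x{\restriction}n)\mid\mathcal S]\le Ck^{-rn}\sum_{j=0}^m\ell(y{\restriction}j)\,P(y{\restriction}j\mid x{\restriction}n)\le C\sum_{j=0}^me^{X_j}.$$

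Since $\ell\le C^m$, equation (4.1) also shows that $k^{sn}\nu(x{\restriction}n)\le1$ for $n\ge m(\log_kC)/r$. For each of the $O(m)$ remaining $n$, apply Markov's inequality on the event (4.2). With probability $1-o(1)$ we obtain

$$k^{sn}\nu(x{\restriction}n)\le m^3\exp(m^{2/3})\quad\text{for all }n\le N.$$

Let $d=d^{T(\omega)}$, so that $\widehat d(\lambda)\le2^{-\Omega(m)}$. Lemma 2.3, applied given $\omega$ with $K=m$, now shows that $\widehat d<1$ on all prefixes of $x$ with probability $1-o(1)$. In that case $x$ evades $d$. Finally $x\in U$ with probability at least $\frac12$, so for large $m$ some outcome has all the required properties. □

**Lemma 4.3** *Let $\delta=h/(h+r)$, and let $\delta'>\delta$ be rational. The subsets of $\Sigma^m$ of size at most $k^{\delta'm}$ form a reachable target system.*

**Proof.** The plan is to find a time $t$ after which $x$ reveals information about $f(x)$ at rate at most $h+r$. We thin out the inputs before time $t$ and the outputs after it.

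Let $f$, $U$, and the $d^T$ be given. Put $I_n(x)=-\log_kP(f(x)\mid x{\restriction}n)\ge0$, and let $t(x)$ minimize $I_n(x)+(h+r)n$ over $0\le n\le N$. At most a quarter of all $x$ have $I_0(x)>m+2$. For the others, the pair $(t(x),\lceil I_{t(x)}(x)\rceil)$ takes $O(m^2)$ values. So it takes one value $(t,j)$ on a set $U'\subseteq U$ of density $\Omega(m^{-2})$, and

$$(h+r)t+j\le m+3.\tag{4.3}$$

For $x\in U'$ and $n\ge t$, the difference $I_t(x)-I_n(x)$ is at most $j$ and at most $(h+r)(n-t)$. Averaging these bounds with weights $\delta$ and $1-\delta$ gives

$$\frac{P(f(x)\mid x{\restriction}n)}{P(f(x)\mid x{\restriction}t)}\le k^{\delta j+r(n-t)}.\tag{4.4}$$

There is a finitely supported random $p\in\Delta(\Sigma)$ with uniform mean, $\mathrm E\max p=\alpha$, and $\mathrm EH(p)=h\ln k$. Indeed, a random choice between uniform measures on two consecutive numbers of symbols realizes $(\alpha,\overline{\mathcal I_k}(\alpha))$. The maximum entropy measure realizes $(\alpha,s)$. Choose randomly between these with suitable probabilities, and permute the symbols at random.

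Let $\omega$ consist of the following independent choices:

- copies $p_0,\dots,p_{t-1}$ of $p$, with product measure $\mu$ on $\Sigma^t$;
- for each $v\in\Sigma^t$, a list of $J=\lceil k^{\delta j}\rceil$ independent samples $y_{v,1},\dots,y_{v,J}\in\Sigma^m$ from $P(\cdot\mid v)$.

Let $T(\omega)$ be the union of the lists of those $v$ with $\mu(v)\ge k^{-ht-m^{2/3}}$. By (4.3), for large $m$,

$$|T(\omega)|\le2k^{ht+\delta j+m^{2/3}}\le2k^{\delta(m+3)+m^{2/3}}\le k^{\delta'm}.$$

Draw $v$ from $\mu$, draw a uniform index $i_0\in\{1,\dots,J\}$, and draw $x$ uniformly among the extensions of $v$ with $f(x)=y_{v,i_0}$. Then $x$ is uniform, so $\Pr[x\in U']=\Omega(m^{-2})$. Each event excluded below has probability $O(m^{-3})$, so some outcome with $x\in U'$ avoids them all. Write $d=d^{T(\omega)}=g+c$.

*Up to time $t$.* Since $t=O(m)$, Hoeffding's inequality lets us assume that for all $n\le t$,

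$$|\log_k\mu(v{\restriction}n)+hn|\le m^{2/3},\qquad\sum_{i<n}(\max p_i-\alpha)\le m^{2/3}.$$

In particular $f(x)\in T(\omega)$. Given $\omega$, the process $c(v{\restriction}n)\exp(-\eta\sum_{i<n}(\max p_i-\alpha))$ is a supermartingale by (3.1). Apply Ville's inequality to it and Lemma 2.3 to $g$, both with $K=m^3$. We may then assume that $d\le2^{-\epsilon m+o(m)}$ on all prefixes of $v$. So $v$ evades $d$, and $\widehat d(v)\le2^{-\Omega(m)}$.

*After time $t$.* The conditional law $\nu$ of $x$ given $\omega$ and $v$ satisfies

$$k^{n-t}\nu(x{\restriction}n)=\frac1J\sum_{i=1}^J\frac{P(y_{v,i}\mid x{\restriction}n)}{P(y_{v,i}\mid v)}.$$

For $x\in U'$, the index $i_0$ contributes at most $k^{r(n-t)}$ by (4.4). Given $v$, $i_0$, and the samples $y_{v,i}$ with $i\ne i_0$, the string $x$ is a uniform extension of $v$. The total contribution of those samples is therefore a nonnegative martingale in $n$, starting at most 1. We may assume that it never exceeds $m^3$.

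It follows that $k^{s(n-t)}\nu(x{\restriction}n)\le1+m^3$ for all $n\ge t$. By Lemma 2.3, applied given $\omega$ and $v$ to the shift of $\widehat d$ by $v$, we may also assume that

$$\widehat d(x{\restriction}n)\le m^3(1+m^3)\,\widehat d(v)<1\qquad(t\le n\le N).$$

Thus $x$ evades $d$. □

**Theorem 4.4** *There is $A\in\Sigma^\infty$ with $\operatorname{cdim}(A)\ge h$ and $\operatorname{pred}(A)\le\alpha+\eta$ such that the following hold.*

*(1) Every $B\in\Sigma^\infty$ with $B\le_{\mathrm T}A$ has $\dim(B)\le h/(h+r)$.*

*(2) For every $l\ge2$, every $B\le_{\mathrm T}A$ over an $l$-letter alphabet has $\mathcal H_l(\operatorname{pred}(B))\le\mathcal H_k(\alpha)$.*

**Proof.** Apply Theorem 3.2 to all the systems of Lemmas 4.2 and 4.3. Lemma 2.2 then gives (1) and (2).

Lower semicomputable $h$-supergales are bounded on $A$, so $\operatorname{cdim}(A)\ge h$. For a computable predictor $\pi$, define $c$ by $c(\lambda)=1$ and equality in (3.1). Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

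$$\ln c(A{\restriction}n)\ge\eta n\big(\pi^+(A{\restriction}n)-\alpha-\eta\big).$$

As $c$ is bounded on $A$, it follows that $\operatorname{pred}(A)\le\alpha+\eta$. □

**Corollary 4.5** *For every computable $\alpha\in(1/k,1)$ there is $A\in\Sigma^\infty$ with*

$$\operatorname{pred}(A)=\alpha,\qquad\operatorname{cdim}(A)=\dim(A)=\mathcal H_k(\alpha),$$

*such that every $B\in\Sigma^\infty$ with $B\le_{\mathrm T}A$ has $\operatorname{pred}(B)\ge\alpha$ and $\dim(B)\le\dim(A)$.*

**Proof.** Take $h=s$ in Theorem 4.4. With Theorem 2.1 this gives $s\le\operatorname{cdim}(A)\le\dim(A)\le\mathcal H_k(\operatorname{pred}(A))\le s$. The function $\mathcal H_k$ is strictly decreasing on $[1/k,1]$, and the claims follow. □

## 5 Prediction versus Extraction

We now show that the limit imposed by Theorem 4.4 can be reached up to a constant factor in $r$.

**Theorem 5.1 (Main Theorem)** *Let $(\alpha,h)\in R_k$ with $1/k<\alpha<1$, and put $r=1-\mathcal H_k(\alpha)$. Let $\mathcal A$ be the set of $A\in\Sigma^\infty$ with $\operatorname{pred}(A)\le\alpha$ and $\dim(A)\ge h$.*

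*(1) There is a truth-table reduction $\Phi:\Sigma^\infty\to\Sigma^\infty$ such that every $A\in\mathcal A$ satisfies*

$$\dim(\Phi(A))\ge\frac h{h+12r}.$$

*(2) For every $\epsilon>0$ there is $A\in\mathcal A$ such that every $B\in\Sigma^\infty$ with $B\le_{\mathrm T}A$ satisfies*

$$\dim(B)\le\frac h{h+r}+\epsilon.$$

The reduction hashes an exact copy of a short prefix together with a rough copy of a longer one. A gale that does too well on the output will yield a way to guess the rough copy from the short prefix. Guessing the rough copy in advance amounts to predicting the input.

**Construction 5.2** *Let $\beta\in(1/k,1)$, and let $1\le j\le a<b$ be integers. Let $Q\subseteq\Sigma^b$ be a smallest set such that every word of $\Sigma^b$ agrees with some member of $Q$ in at least $\beta b$ positions. Put*

$$t=\lceil\log_k(2|Q|)\rceil,\qquad\Gamma=\Sigma^{j+t}.$$

*Given maps $\varphi_i:\Sigma^{ai}\times Q^i\to\Gamma$ for $i\ge1$, define $Y_i:\Sigma^{ai}\times Q^i\to\Gamma^i$ by*

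$$Y_0=\lambda,\qquad Y_i(x,z)=Y_{i-1}(x^-,z^-)\,\varphi_i(x,z),$$

*where $x^-$ omits the last $a$ symbols of $x$ and $z^-$ omits the last codeword of $z$.*

*For $A\in\Sigma^\infty$, form $z_i(A)\in Q^i$ by replacing each of the first $i$ blocks of length $b$ by the first codeword that agrees with it in at least $\beta b$ positions. Let $\Phi(A)$ be the union of the strings $Y_i(A{\restriction}ai,\,z_i(A))$, read as a sequence over $\Sigma$.*

A random word agrees with a given word in at least $\beta b$ positions with probability $k^{-(1-\mathcal H_k(\beta))b-o(b)}$. Choosing codewords at random therefore shows that, as $b\to\infty$,

$$t\le(1-\mathcal H_k(\beta))b+o(b).\tag{5.1}$$

For $W:\Gamma^i\to\mathbb R$ and $y\in\Gamma^{i-1}$, let $\overline W(y)$ be the average of $W$ over the extensions of $y$ in $\Gamma^i$. Define the *excess* of $W$ at $x\in\Sigma^{ai}$ by

$$\operatorname{ex}_W(x)=\sum_{z\in Q^i}\Big(W(Y_i(x,z))-2\,\overline W(Y_{i-1}(x^-,z^-))\Big).$$

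Fix an integer $L>\ln(k^a|\Gamma|)$.

**Lemma 5.3** *There is a computable choice of the $\varphi_i$ with the following property. If $W:\Gamma^i\to[0,1]$ has $\sum_yW(y)\le k^{ji}$, then fewer than $k^{ji}$ strings $x$ have $\operatorname{ex}_W(x)>Li$.*

**Proof.** Suppose $\varphi_1,\dots,\varphi_{i-1}$ are chosen, and let $n=k^{ji}$. It suffices to arrange that

$$\sum_{x\in V}\operatorname{ex}_W(x)\le Lin\tag{5.2}$$

for every such $W$ and every $V\subseteq\Sigma^{ai}$ of size $n$. The left side is linear in $W$, and each such $W$ is a convex combination of indicators of sets of size at most $n$. So we need only treat the indicators of nonempty $T\subseteq\Gamma^i$ with $|T|\le n$.

Choose $\varphi_i$ uniformly at random. The left side of (5.2) is then $Z-2\mathrm EZ$, where $Z$ counts the pairs $(x,z)\in V\times Q^i$ with $Y_i(x,z)\in T$. Since $Z$ is a sum of independent indicators,

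$$\mathrm E\exp(Z-2\mathrm EZ)\le\exp((e-3)\mathrm EZ)\le1.$$

Thus (5.2) fails with probability at most $e^{-Lin}$. There are at most $(k^a|\Gamma|)^{in}<e^{Lin}$ pairs $(V,T)$. So a suitable $\varphi_i$ exists, and exhaustive search finds one. □

**Theorem 5.4** *Let $\theta\in(0,1)$ be rational, let $\beta\in(1/k,1)$ satisfy $\alpha<\theta/k+(1-\theta)\beta$, and let $\epsilon>0$. There is a truth-table reduction $\Phi$ such that every $A\in\mathcal A$ satisfies*

$$\dim(\Phi(A))\ge\frac{\theta h}{\theta h+1-\mathcal H_k(\beta)}-\epsilon.$$

**Proof.** Take $b$ large with $a=\theta b$ an integer, and let $j=\lceil ha\rceil-1$. Use Construction 5.2 with the maps of Lemma 5.3. By (5.1), it suffices to show that $B=\Phi(A)$ has dimension at least $j/(j+t)$ for every $A\in\mathcal A$.

Suppose not. There are then $s'<j/(j+t)$ and a positive, rational-valued, exactly computable martingale $M$ with $M(\lambda)=1$ such that $M(B{\restriction}n)\ge k^{(1-s')n}$ infinitely often. For $y\in\Gamma^i$ put

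$$M'(y)=k^{-ti}M(y),\qquad W(y)=\frac{M'(y)}{\max\{M'(y')\mid y'\in\Gamma^*,\ y'\sqsubseteq y\}}.$$

A martingale grows by a bounded factor within one block, and $(1-s')(j+t)>t$. So $M'$ is unbounded along $B$, and

$$W\big(Y_i(A{\restriction}ai,z_i(A))\big)=1\quad\text{for infinitely many }i.\tag{5.3}$$

Moreover $W\le\min\{1,M'\}$, and the martingale equation gives

$$\sum_{y\in\Gamma^i}W(y)\le k^{ji},\qquad\overline W(y)\le k^{-t}W(y)\le\frac{W(y)}{2|Q|}.$$

Put $F_i(x)=\sum_{z\in Q^i}W(Y_i(x,z))$. The last inequality shows that

$$F_i(x)\le F_{i-1}(x^-)+\operatorname{ex}_W(x).$$

The sets $\{x\in\Sigma^{ai}\mid\operatorname{ex}_W(x)>Li\}$ are uniformly computable, and by Lemma 5.3 they have fewer than $k^{ji}$ elements. Since $j/a<h\le\dim(A)$, Lemma 2.2(1) shows that only finitely many of them contain a prefix of $A$. Hence $F_i(A{\restriction}ai)=O(i^2)$.

For large $i$, the list

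$$\{z\in Q^i\mid W(Y_i(A{\restriction}ai,z))=1\}$$

therefore has at most $i^3$ members. It can be computed from $A{\restriction}ai$, and by (5.3) it contains $z_i(A)$ infinitely often.

For $1\le u\le i^3$, define a predictor $\pi_{i,u}$ as follows. It guesses uniformly at the first $ai$ positions. It then computes the list from the symbols seen, reads the $u$th member as a string in $\Sigma^{bi}$, and predicts that string at positions $ai,\dots,bi-1$. In all other cases it guesses uniformly.

If the $u$th member is $z_i(A)$, the expected number of correct guesses on $A{\restriction}bi$ is at least

$$\frac{ai}k+\beta(b-a)i-b,$$

where the last term allows for one incomplete block. There are only polynomially many predictors for each length. So Lemma 2.2(2) gives $\operatorname{pred}(A)\ge\theta/k+(1-\theta)\beta>\alpha$, contradicting $A\in\mathcal A$. □

It remains to choose $\theta$ and $\beta$.

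**Proof of Theorem 5.1.** (1) For $\phi\in[0,1)$ put $\alpha_\phi=\frac1k+(1-\frac1k)\phi$ and

$$G(\phi)=(1-\mathcal H_k(\alpha_\phi))\ln k=\alpha_\phi\ln(k\alpha_\phi)+(1-\alpha_\phi)\ln(1-\phi).$$

Then $G(0)=G'(0)=0$ and

$$G''(\phi)=\frac{k-1}{(1+(k-1)\phi)(1-\phi)}.$$

Write $\alpha=\alpha_\phi$, and suppose first that $\phi\le\frac12$. For $0\le\psi\le\frac12$, the ratio $G''(3\psi/2)/G''(\psi)$ is largest when $k=2$, where it equals $(1-\psi^2)/(1-9\psi^2/4)\le12/7$. Integrating twice gives

$$G(3\phi/2)\le\tfrac94\cdot\tfrac{12}7\,G(\phi)<4G(\phi).$$

Take $\theta=\frac13$ and $\beta$ slightly above $\alpha_{3\phi/2}$. Then $\alpha<\theta/k+(1-\theta)\beta$ and $1-\mathcal H_k(\beta)<4r$. Theorem 5.4 with a small $\epsilon$ gives the claim.

Now suppose that $\phi>\frac12$. Pinsker's inequality gives $G(\frac12)\ge\frac12(1-\frac1k)^2$, which is at least $\frac1{12}\ln k$ for $k\le5$. The formula for $G$ gives $G(\frac12)\ge\frac12\ln\frac k4$, which is at least $\frac1{12}\ln k$ for $k\ge6$. Since $G$ is increasing, $12r\ge1$, and the identity reduction suffices.

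(2) There are rational points $(\alpha',h')\in R_k$ arbitrarily close to $(\alpha,h)$ with $1/k<\alpha'<\alpha$ and $h'\ge h$. To find one, take $h'$ slightly above $\max\{h,\overline{\mathcal I_k}(\alpha')\}$, which is less than $\mathcal H_k(\alpha')$. Apply Theorem 4.4 at such a point with $\eta\le\alpha-\alpha'$. □

We have not determined $E_k$ exactly, except on the upper boundary of $R_k$, where it equals $h$. Theorem 5.1 gives a strict gain whenever $1-h>12r$. For fixed $k$, the constant 12 may be replaced by $\frac{27}4+o(1)$ as $\alpha\to1/k$, because $G(3\phi/2)/G(\phi)\to\frac94$. In the binary case, as $\epsilon\to0$,

$$\Big(\frac2{\ln2}-o(1)\Big)\epsilon^2\ \le\ 1-E_2\big(\tfrac12+\epsilon,\,1-2\epsilon\big)\ \le\ \Big(\frac{27}{2\ln2}+o(1)\Big)\epsilon^2.$$

The exact constant remains open. So does the polynomial-time version of part (1), since both our hash functions and our predictors use exhaustive search.

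These results also describe a prediction-dimension diagram for Turing degrees. Assign to a degree the infimum $\alpha$ of the predictabilities, and the supremum $h$ of the dimensions, of the sequences over $\Sigma$ that it computes. By Theorem 2.1 this point lies in $R_k$. By Corollary 4.5, every computable point of the upper boundary with $1/k<\alpha<1$ occurs. Applying Theorem 5.1(1) to sequences whose predictability approaches $\alpha$ shows that every degree satisfies

$$h\ge\frac{\overline{\mathcal I_k}(\alpha)}{\overline{\mathcal I_k}(\alpha)+12(1-\mathcal H_k(\alpha))}.$$

The two boundaries of $R_k$ meet at a positive angle at $(1/k,1)$, but the Turing degrees approach that point only within a cusp, in which $1-h=\Theta((\alpha-1/k)^2)$.

## References

[1] L. Bienvenu, D. Doty, and F. Stephan. Constructive dimension and Turing degrees. *Theory of Computing Systems*, 45(4):740–755, 2009. Corrected version: arXiv:cs/0701089.

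[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

[3] E. Chattopadhyay, M. Gurumukhani, and N. Ringach. On the existence of seedless condensers: Exploring the terrain. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2024.

[4] E. Chattopadhyay, M. Gurumukhani, N. Ringach, and R. A. Servedio. Condensing and extracting against online adversaries. In *Proceedings of the Computational Complexity Conference*, LIPIcs 383, article 5, 2026.

[5] D. Doron, D. Moshkovitz, J. Oh, and D. Zuckerman. Online condensing of unpredictable sources via random walks. In *Proceedings of the Computational Complexity Conference*, LIPIcs 339, article 30, 2025.

[6] D. Doty. Dimension extractors and optimal decompression. *Theory of Computing Systems*, 43:425–463, 2008.

[7] V. Erokhin. ε-entropy of a discrete random variable. *Theory of Probability and Its Applications*, 3:97–100, 1958.

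[8] L. Fortnow, J. M. Hitchcock, A. Pavan, N. V. Vinodchandran, and F. Wang. Extracting Kolmogorov complexity with applications to dimension zero-one laws. *Information and Computation*, 209:627–636, 2011.

[9] L. Fortnow and J. H. Lutz. Prediction and dimension. *Journal of Computer and System Sciences*, 70:570–589, 2005.

[10] N. Greenberg, J. S. Miller, A. Shen, and L. B. Westrick. Dimension 1 sequences are close to randoms. *Theoretical Computer Science*, 705:99–112, 2018.

[11] J. M. Hitchcock. Fractal dimension and logarithmic loss unpredictability. *Theoretical Computer Science*, 304:431–441, 2003.

[12] Y. Kalnishkan, V. Vovk, and M. V. Vyugin. Generalised entropy and asymptotic complexities of languages. In *Proceedings of the Conference on Learning Theory*, 2007.

[13] M. Khan and J. S. Miller. Forcing with bushy trees. *Bulletin of Symbolic Logic*, 23:160–180, 2017.

[14] J. H. Lutz. Dimension in complexity classes. *SIAM Journal on Computing*, 32:1236–1259, 2003.

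[15] J. H. Lutz. The dimensions of individual strings and sequences. *Information and Computation*, 187:49–79, 2003.

[16] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23:1125–1138, 1995.

[17] J. S. Miller. Extracting information is hard: A Turing degree of non-integral effective Hausdorff dimension. *Advances in Mathematics*, 226:373–384, 2011.

[18] A. Nies and J. Reimann. A lower cone in the wtt degrees of non-integral effective dimension. In *Computational Prospects of Infinity, Part II*. World Scientific, 2008.

[19] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33:75–87, 1986.

[20] J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

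[21] M. Zimand. Two sources are better than one for increasing the Kolmogorov complexity of infinite sequences. *Theory of Computing Systems*, 46:707–722, 2010.
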